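# A Short Proof of the Error Bound for a Two-Parametric Class of Merit Functions for the Second-Order Cone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi, Wan, and Hao showed that their two-parametric merit functions give a global error bound for a solvable second-order cone complementarity problem whose mappings have the joint uniform Cartesian $P$-property. We give a short, self-contained proof for the full parameter range $\tau_1>0$, $0<\tau_2<4$. It pairs one inequality in the cone order with the solution and needs no estimate of negative parts. The same inequality yields the merit property, the differentiability of the merit functions, and bounded level sets under the original growth condition. An example shows that a lemma used in the original proof fails for $\tau_2>3$, although the theorem remains true.

## 1. Introduction

Given $F,G:R^n\to R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta\in R^n$ with

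$$F(\zeta)\in K,\qquad G(\zeta)\in K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

Here $K=K^{n_1}\times\cdots\times K^{n_m}$, where $K^{k}=\{(x_1;x_2)\in R\times R^{k-1}:x_1\ge\|x_2\|\}$. For $\tau_1>0$ and $\tau_2\in(0,4)$, Chi, Wan, and Hao [1] proposed to solve (1) by minimizing

$$f(\zeta):=\frac{\tau_1}{2}\|(F(\zeta)\circ G(\zeta))_+\|^2+\psi_{\tau_2}(F(\zeta),G(\zeta)), \tag{2}$$

where $\circ$ is the Jordan product, $(\cdot)_+$ is the projection onto $K$, and

$$\psi_\tau(x,y):=\tfrac12\|\phi_\tau(x,y)_+\|^2,\qquad \phi_\tau(x,y):=\sqrt{x^2+y^2+(\tau-2)\,x\circ y}-x-y. \tag{3}$$

Their main theorem [1, Proposition 10] is the following error bound. If $F$ and $G$ have the joint uniform Cartesian $P$-property and $\zeta^*$ solves (1), then there is $\kappa>0$ such that

$$\kappa\|\zeta-\zeta^*\|^2\le\left(\sqrt{\frac2{\tau_1}}+\frac4{\sqrt{4-\tau_2}}\right)f(\zeta)^{1/2}\qquad\text{for all }\zeta\in R^n. \tag{4}$$

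The function $\phi_\tau$ is due to Kanzow and Kleinmichel [2] in the scalar case and to Chen and Pan [3] for second-order cones. Error bounds of this kind were developed by Luo and Tseng [4] for the orthant, Tseng [5] for the semidefinite cone, Chen [6, 7] for second-order cones, and Pan and Chen [8] for symmetric cones. The works closest to [1] are [6], which treats $(\tau_1,\tau_2)=(1,2)$, and [8]. See [9] for an account of complementarity functions.

The proofs of such bounds known to us have two stages. First, the error is bounded using the norms of the negative parts $(-F(\zeta))_+$ and $(-G(\zeta))_+$. Then a separate lemma bounds these norms by the merit function. In [1, Lemma 4], that lemma is quoted from [8] as

$$2\|\phi_\tau(x,y)_+\|^2\ge\frac{4-\tau}{2}\left(\|(-x)_+\|^2+\|(-y)_+\|^2\right). \tag{5}$$

Its prototype, the case $\tau=2$ in Chen and Tseng [10], combines the monotonicity of the square root with comparisons between norms of projections.

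We observe that the passage through negative parts can be omitted. The monotonicity of the square root, which is classical [11, 12] and is reproved below in a few lines, says that $\phi_\tau$ dominates multiples of $-x$ and $-y$ in the cone order. Pairing these relations with the solution gives (4) in one computation. This also repairs the proof in [1], since (5) is false for $3<\tau<4$.

The same idea simplifies the proof of differentiability, which is the longest argument in [1]. The difficult points are those where the square root lies on the boundary of the cone. They are treated in [1, 3, 10] by computations with spectral factorizations. Here one pairing gives a Lipschitz estimate at such points, and a single expansion then gives the gradient everywhere. We do not need the global Lipschitz results of [13, 14]. Altogether we recover Propositions 5, 6, 8, 10, and 12 of [1]. Proposition 7 of [1] is not used in these results and is not treated.

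Section 2 contains the preliminaries, and Section 3 the merit property and differentiability. Section 4 proves the error bound and the boundedness of level sets. Section 5 gives the counterexample to (5), and Section 6 concludes. **The complete proof of (4) consists of (7), Lemma 1, (11), and Proposition 7.**

Throughout, $\|\cdot\|$ is the Euclidean norm, and $x\preceq y$ means $y-x\in K$.

## 2. Preliminaries

All operations on a product of cones act blockwise, so we take $K=K^n$ until Proposition 5. The Jordan product is

$$x\circ y=L_xy:=(\langle x,y\rangle;\ x_1y_2+y_1x_2),$$

with unit $e=(1;0)$. We use the following textbook facts [11, 15].

- The matrix $L_x$ is symmetric. It is positive semidefinite for $x\in K$ and positive definite for $x\in\operatorname{int}K$.
- Every square $x^2=x\circ x$ lies in $K$, and every element of $K$ has a unique square root in $K$.
- Any two elements of $K$ have a nonnegative inner product. Thus a relation $\preceq$ may be paired with any element of $K$.

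The projection is characterized by $w_+\in K$ and

$$\langle w-w_+,q-w_+\rangle\le0\qquad\text{for all }q\in K. \tag{6}$$

Taking $q=w_++p$, and then $q=0$ and $q=2w_+$, gives

$$\langle w,p\rangle\le\langle w_+,p\rangle\le\|w_+\|\|p\|\quad(p\in K),\qquad \langle w,w_+\rangle=\|w_+\|^2. \tag{7}$$

The first lemma is a form of the monotonicity of the square root [11, 12], proved by the usual eigenvector argument.

**Lemma 1.** *If $a,b\in R^n$ and $\alpha,\beta\in R$ satisfy $\alpha^2+\beta^2=1$, then $\alpha a+\beta b\preceq\sqrt{a^2+b^2}$.*

*Proof.* Put $z=\sqrt{a^2+b^2}$ and $d=z-\alpha a-\beta b$. Then

$$2z\circ d-d^2=z^2-(\alpha a+\beta b)^2=(\beta a-\alpha b)^2\in K.$$

Let $\lambda=d_1-\|d_2\|$ and $p=(1;-d_2/\|d_2\|)$, with $p=e$ if $d_2=0$. Then $p\in K$, $d\circ p=\lambda p$, and $\langle d,p\rangle=\lambda$. Pairing the display with $p$ gives $2\lambda\langle z,p\rangle\ge\lambda^2$. Since $\langle z,p\rangle\ge0$, this excludes $\lambda<0$. Hence $d\in K$. □

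The rest of this section is needed only for differentiability. Let $g(w):=\frac12\|w_+\|^2$. By (7),

$$\langle w_+,w'-w\rangle\le\|w_+\|\|w'_+\|-\|w_+\|^2\le g(w')-g(w).$$

Exchanging $w$ and $w'$ and using that the projection is nonexpansive, we obtain the well-known estimate

$$0\le g(w')-g(w)-\langle w_+,w'-w\rangle\le\|w'-w\|^2. \tag{8}$$

**Lemma 2.** *Fix $a,b\in R^n$ and let $z=\sqrt{a^2+b^2}$.*

(i) *If $z\in\operatorname{bd}K$, then $a=\alpha z$ and $b=\beta z$ for some scalars with $\alpha^2+\beta^2=1$.*

(ii) *Let $z'=\sqrt{a'^2+b'^2}$ and $r=\|(a'-a,b'-b)\|$. Then $z'-z=O(r)$ as $r\to0$.*

*Proof.* The first coordinate of $z^2=a^2+b^2$ reads

$$\|z\|^2=\|a\|^2+\|b\|^2. \tag{9}$$

(i) If $z=0$, then $a=b=0$ by (9). Otherwise $z_1=\|z_2\|>0$. Lemma 1 gives $z\pm a\in K$, so

$$2z_1=\|2z_2\|\le\|z_2+a_2\|+\|z_2-a_2\|\le(z_1+a_1)+(z_1-a_1).$$

Equality throughout forces $z_2\pm a_2=(z_1\pm a_1)z_2/z_1$, that is, $a=(a_1/z_1)z$. The same holds for $b$, and (9) gives $\alpha^2+\beta^2=1$.

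(ii) If $z\in\operatorname{bd}K$, take $\alpha,\beta$ from (i). By Lemma 1,

$$\langle z',z\rangle\ge\langle\alpha a'+\beta b',z\rangle=\langle a',a\rangle+\langle b',b\rangle.$$

With (9) for $z$ and $z'$, this says $\|z'-z\|\le r$. If $z\in\operatorname{int}K$, then $(L_z+L_{z'})(z'-z)=z'^2-z^2=O(r)$. The least eigenvalue of $L_z+L_{z'}$ is at least that of $L_z$, which is positive, so $z'-z=O(r)$. □

## 3. The Two-Parametric Class of Merit Functions

Fix $\tau\in(0,4)$ and set

$$c:=\frac{\tau-2}{2},\qquad s:=\sqrt{1-c^2},\qquad \delta:=1-c=\frac{4-\tau}{2}.$$

Both $s$ and $\delta$ are positive. Completing the square in (3) gives

$$\phi:=\phi_\tau(x,y)=z-x-y,\qquad z=\sqrt{a^2+b^2},\quad a=x+cy,\quad b=sy. \tag{10}$$

Lemma 1 with $(\alpha,\beta)=(c,s)$ and $(1,0)$ gives $cx+y\preceq z$ and $x+cy\preceq z$. Subtracting $x+y$, we obtain the key relations

$$-\delta x\preceq\phi,\qquad -\delta y\preceq\phi. \tag{11}$$

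**Proposition 3.** *If $\psi_\tau(x,y)=0$ and $\langle x,y\rangle\le0$, then $x,y\in K$ and $\langle x,y\rangle=0$. Conversely, if $x,y\in K$ and $\langle x,y\rangle=0$, then $x\circ y=0$ and $\psi_\tau(x,y)=0$.*

*Proof.* Suppose $\phi_+=0$. Pairing (11) with $(-x)_+$ and using (7) gives $(-x)_+=0$, which means $x\in K$ because $K$ is self-dual. Likewise $y\in K$, so $\langle x,y\rangle\ge0$.

Conversely, for orthogonal $x,y\in K$ we have $\|x_1y_2+y_1x_2\|^2\le2x_1y_1\langle x,y\rangle=0$. Hence $x\circ y=0$ and $z=\sqrt{(x+y)^2}=x+y$. □

**Proposition 4.** *For every $(x,y)$ there is $\eta\in R^n$ with $z\circ\eta=\phi_+$. The function $\psi_\tau$ is differentiable at $(x,y)$, and for any such $\eta$,*

$$\nabla_x\psi_\tau=(x+cy)\circ\eta-\phi_+,\qquad \nabla_y\psi_\tau=(y+cx)\circ\eta-\phi_+. \tag{12}$$

*Proof.* If $z\in\operatorname{int}K$, take $\eta=L_z^{-1}\phi_+$. Otherwise, Lemma 2(i) shows that $x$, $y$, and hence $\phi$ are multiples of $z$. Then $\phi_+=\gamma z$ for some $\gamma\ge0$, and we take $\eta=\gamma e$.

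Let primes denote values at $(x+h,y+k)$, and let $r=\|(h,k)\|$. By Lemma 2(ii), both $z'-z$ and $\phi'-\phi$ are $O(r)$. Therefore

$$z\circ(z'-z)=\tfrac12\left[z'^2-z^2-(z'-z)^2\right]=(x+cy)\circ h+(y+cx)\circ k+O(r^2).$$

By (8) and the symmetry of Jordan multiplication,

$$\begin{aligned}
g(\phi')-g(\phi)&=\langle\eta,z\circ(z'-z)\rangle-\langle\phi_+,h+k\rangle+O(r^2)\\
&=\langle(x+cy)\circ\eta-\phi_+,h\rangle+\langle(y+cx)\circ\eta-\phi_+,k\rangle+O(r^2).\qquad\square
\end{aligned}$$

Formula (12) contains the three formulas of [1, Proposition 6]. It gives $\nabla_x\psi_\tau=0$ at the origin, and $\nabla_x\psi_\tau=(L_{x+cy}L_z^{-1}-I)\phi_+$ when $z\in\operatorname{int}K$. At all other points, Lemma 2(i) gives

$$\nabla_x\psi_\tau=\left(\frac{x_1+cy_1}{z_1}-1\right)\phi_+,\qquad z_1=\sqrt{x_1^2+y_1^2+2cx_1y_1}>0.$$

The formulas for $\nabla_y\psi_\tau$ are symmetric. From now on, $K$ is a general product of second-order cones.

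**Proposition 5.** *The function $f$ is nonnegative and vanishes exactly at the solutions of (1). If $F$ and $G$ are differentiable, with transposed Jacobians $\nabla F$ and $\nabla G$, then so is $f$. With $x=F(\zeta)$ and $y=G(\zeta)$,*

$$\nabla f(\zeta)=\nabla F(\zeta)\left[\tau_1L_y(x\circ y)_++\nabla_x\psi_{\tau_2}(x,y)\right]+\nabla G(\zeta)\left[\tau_1L_x(x\circ y)_++\nabla_y\psi_{\tau_2}(x,y)\right].$$

*Proof.* The point $\zeta$ solves (1) exactly when $x_i,y_i\in K^{n_i}$ and $\langle x_i,y_i\rangle=0$ for every $i$, because these inner products are nonnegative. By (7), $\langle x_i,y_i\rangle=\langle x_i\circ y_i,e\rangle\le\|(x_i\circ y_i)_+\|$. The first assertion now follows from Proposition 3. The second follows from (8), Proposition 4, and the chain rule. □

## 4. Error Bound and Bounded Level Sets

In this section $\delta=(4-\tau_2)/2$. No continuity of $F$ or $G$ is required.

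**Definition 6** (see [1]). The mappings $F$ and $G$ have the *joint uniform Cartesian $P$-property* with modulus $\rho>0$ if, for all $\zeta,\xi\in R^n$,

$$\max_{1\le i\le m}\langle F_i(\zeta)-F_i(\xi),G_i(\zeta)-G_i(\xi)\rangle\ge\rho\|\zeta-\xi\|^2.$$

**Proposition 7 (main theorem).** *Let $\tau_1>0$ and $\tau_2\in(0,4)$. Suppose that $F$ and $G$ satisfy Definition 6 and that $\zeta^*$ solves (1). Then, for all $\zeta\in R^n$,*

$$\rho\|\zeta-\zeta^*\|^2\le Cf(\zeta)^{1/2},\qquad C:=\left(\frac2{\tau_1}+\frac{8\|F(\zeta^*)+G(\zeta^*)\|^2}{(4-\tau_2)^2}\right)^{1/2}. \tag{13}$$

*In particular, (4) holds with $\kappa=\rho\left(\sqrt{2/\tau_1}+4/\sqrt{4-\tau_2}\right)/C$.*

*Proof.* Choose a maximizing index $i$ in Definition 6 with $\xi=\zeta^*$. Let $x,y,u,v$ be the $i$th blocks of $F(\zeta),G(\zeta),F(\zeta^*),G(\zeta^*)$, and let $\phi=\phi_{\tau_2}(x,y)$. Since $u,v\in K^{n_i}$ and $\langle u,v\rangle=0$,

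$$\begin{aligned}
\rho\|\zeta-\zeta^*\|^2\le\langle x-u,y-v\rangle&=\langle x\circ y,e\rangle-\langle y,u\rangle-\langle x,v\rangle\\
&\le\langle x\circ y,e\rangle+\delta^{-1}\langle\phi,u+v\rangle&&\text{by (11)}\\
&\le\|(x\circ y)_+\|+\delta^{-1}\|u+v\|\|\phi_+\|&&\text{by (7)}\\
&\le Cf(\zeta)^{1/2}.
\end{aligned}$$

The last step is the Cauchy–Schwarz inequality, since $\tau_1\|(x\circ y)_+\|^2+\|\phi_+\|^2\le2f(\zeta)$. □

**Remark 8.** The statement in [1] leaves $\kappa$ unspecified, but its proof takes $\kappa=\rho/M$ with $M=\max\{\sqrt2,\|F(\zeta^*)\|,\|G(\zeta^*)\|\}$. By orthogonality, $\|F(\zeta^*)+G(\zeta^*)\|^2\le2M^2$, so $C\le\sqrt{2/\tau_1}+4M/(4-\tau_2)$. Hence our $\kappa$ is at least $\rho/M$ whenever $\tau_2\le3$. For every $\tau_2\in(3,4)$, the value $\rho/M$ can fail (Section 5).

For the level sets we use the growth condition of [1, Condition 11].

**Condition 9.** Whenever $\|\zeta^k\|\to\infty$ while $(-F(\zeta^k))_+$ and $(-G(\zeta^k))_+$ stay bounded,

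$$\max_{1\le i\le m}\lambda_{\max}\left[(F_i(\zeta^k)\circ G_i(\zeta^k))_+\right]\to\infty,$$

where $\lambda_{\max}[w]:=w_1+\|w_2\|$.

**Proposition 10.** *Under Condition 9, the set $\{\zeta:f(\zeta)\le\gamma\}$ is bounded for every $\gamma\ge0$.*

*Proof.* Let $x=F(\zeta)$ and $y=G(\zeta)$. Pairing (11) with $(-x)_+$ and using (7) gives $\delta\|(-x)_+\|\le\|\phi_+\|$, and likewise for $y$. So $(-x)_+$ and $(-y)_+$ are bounded on the level set. By (2), so is $(x\circ y)_+$. A sequence in the level set with $\|\zeta^k\|\to\infty$ would therefore violate Condition 9. □

## 5. An Example

Let $K=K^2$, $u=(1;1)$, $v=(1;-1)$, $\tau=\tau_2$, and $0<\varepsilon<1$. Define

$$F(\alpha u+\beta v)=(1+\alpha)u+\varepsilon^2\beta v,\qquad G(\alpha u+\beta v)=\varepsilon^2\alpha u+(1+\beta)v.$$

Definition 6 holds with $\rho=\varepsilon^2$, the point $\zeta^*=0$ solves (1), and $M=\sqrt2$.

Take $\zeta=-(1-\varepsilon)(u+v)$ and put $\theta=\varepsilon^2(1-\varepsilon)$. Then $x=F(\zeta)=\varepsilon u-\theta v$ and $y=G(\zeta)=\varepsilon v-\theta u$. Thus $x\circ y=-4\varepsilon\theta e$, $(-x)_+=\theta v$, and $(-y)_+=\theta u$. As $\varepsilon\to0$,

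$$\phi=2\left(\sqrt{\varepsilon^2+\theta^2-2c\varepsilon\theta}-\varepsilon+\theta\right)e=(2\delta+o(1))\,\theta e.$$

The left side of (5) is $(8\delta^2+o(1))\theta^2$, and the right side is $4\delta\theta^2$. So (5) fails for small $\varepsilon$ whenever $\delta<1/2$, that is, whenever $\tau>3$. Moreover,

$$\frac{\rho\|\zeta-\zeta^*\|^2}{f(\zeta)^{1/2}}\longrightarrow\frac{4\sqrt2}{4-\tau_2}.$$

For $\tau_2>3$ and large $\tau_1$, this limit exceeds $M(\sqrt{2/\tau_1}+4/\sqrt{4-\tau_2})$, so (4) fails with the particular value $\kappa=\rho/M$. The limit also equals $\lim_{\tau_1\to\infty}C$, so the coefficient $8$ in (13) cannot be lowered.

## 6. Conclusions

For a solvable SOCCP with the joint uniform Cartesian $P$-property, the error bound of [1] follows by pairing the relations (11) with the solution. The argument covers all $\tau_1>0$ and $\tau_2\in(0,4)$ and avoids the norm estimate (5). The same square-root inequality also gives the merit property, the gradient formula, and, under Condition 9, bounded level sets.
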